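# The Price of Order in Linked Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linked bandit, a play samples arms in a fixed order and ends at the first positive reward. We ask how much an agent loses by being unable to choose the order, and answer for all learning problems at once. We construct simulators that run any order-choosing policy on a fixed-order bandit and reproduce its observations exactly, without knowing the means. If $\Phi$ is the sum of the means, $T$ plays can be simulated with $2T+\Phi$ expected plays, and also with $O(T\log(2+\Phi/T))$. We prove that both the constant 2 and the logarithm are unavoidable. We then allow several positive rewards per play. For every downward-closed rule limiting them, we determine the exact long-run price of order. For every matroid rule, we simulate at rate $2+\epsilon$, after a start-up cost that is optimal in the worst case up to a logarithmic factor. As an application, we show how to run UCB-type index policies on linked bandits.

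## 1. Introduction

Linked bandits (Gupta, 2018) are a variant of stochastic multi-armed bandits in which one interaction, called a *play*, can sample many arms. The agent picks a subset of $n$ Bernoulli arms, and these are sampled from left to right until one returns a reward of 1. The model comes from single-photon 3D sensing. The arms are time bins, the detector goes blind after its first photon, and the order is dictated by the passage of time. The same feedback arises in search ranking and ad placement, but there the agent may list the arms in any order. We call these the *ordered* and the *permuted* setting.

Gupta compared upper and lower bounds for best arm identification, and concluded that reordering does not help with that problem, up to constant and doubly logarithmic factors. Such an argument requires knowing the complexity of the problem. It must be redone for top-$k$ identification, for fixed budgets, and for every structural assumption on the means.

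In this work we compare the two settings directly. We build ordered agents that run an arbitrary permuted policy as a black box and give it feedback with exactly the right distribution. With $\Phi=\sum_i\mu_i$, we show that $T$ permuted plays cost at most $2T+\Phi$ ordered plays, and that the constant 2 is sharp. On short horizons, order does matter. The largest possible ratio between ordered and permuted complexity is
$$\Theta\big(\log(2+\Phi/T)\big),$$
and it is attained by a structured best arm problem.

We then consider plays that continue after a positive reward. For every downward-closed rule limiting these rewards, the long-run price of order equals a ratio of the kind studied in prophet inequalities. For matroid rules, which include detectors that record several photons and groups of pixels that share timers, we give a simulator that uses
$$(2+\epsilon)T+O_\epsilon\big((1+\chi)\log (2n)\big)$$
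plays, where $\chi$ is the matroid analogue of $\Phi$.

## 2. Linked Bandits

### 2.1 Problem Setting

The arms $1,\dots,n$ have independent Bernoulli rewards with unknown means $\mu\in[0,1]^n$. A reward of 1 is a *success*. A *link rule* is a known family $\mathcal I$ of subsets of $[n]$ that contains all singletons and is closed under taking subsets.

In a play, the agent samples arms one at a time, each at most once. If $A$ is the set of arms that have succeeded so far in this play, she may sample $i$ only if $A\cup\{i\}\in\mathcal I$. Her choices may depend on everything she has seen and on private coins. An *ordered* agent must sample in increasing order within each play. A *permuted* agent may use any order.

The *basic rule* allows one success per play. It gives the ordered and permuted linked bandits of Gupta (2018), since a play is then described by a list chosen in advance.

Throughout, $T$ is the number of plays of a permuted policy, and is a stopping time with finite mean. We write $N$ for the number of plays of an ordered agent, and $x(S)=\sum_{i\in S}x_i$.

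### 2.2 Interpreting feedback as a table

We may draw all rewards in advance. Let $Y_{i,1},Y_{i,2},\dots$ be independent Bernoulli($\mu_i$) variables, and let the $t$th sample of arm $i$ return $Y_{i,t}$. Given any finite history, the unread entries are still independent with their original laws.

A *simulator* is an ordered agent that stores the rewards it collects in one queue per arm. Whenever the permuted policy wants to sample arm $i$, the simulator hands it the next entry of queue $i$. A simulator may first set aside a fixed number of entries per arm for its own use.

The policy's transcript is then a function of its own coins and the remaining entries of the table. It has exactly the law that it would have on a permuted bandit. It is also independent of the simulator's coins and of the entries set aside. Every guarantee on the policy's output therefore carries over, and we only have to bound $N$.

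## 3. Simulation strategies

### 3.1 Simulation under the basic rule

The *head* of an arm is its first table entry not yet handed to the policy. The subroutine `Fill`$(S)$ repeatedly plays those arms of $S$ whose heads are unknown, until none are left. It is Gupta's `SuffixSample` with one sample per arm. Every play except possibly the last ends in a success, so
$$\text{plays used by }\texttt{Fill}\ \le\ 1+\text{successes found}.\tag{1}$$

Filling all arms lets us answer any list, but costs about $\Phi$ plays the first time. To reduce this cost, we keep only a random subset filled and descend through larger subsets, as in a skip list (Pugh, 1990).

**Algorithm 1: `SkipSample`**, with an integer parameter $J\ge0$.

1. Let $H_0=[n]$. For $j<J$, form $H_{j+1}$ by keeping each arm of $H_j$ independently with probability $1/2$.
2. When the policy plays a list $\pi$, set $S\leftarrow\pi$.
3. For $j=J,\dots,0$, call `Fill`$(S\cap H_j)$, and cut $S$ just after its first arm that lies in $H_j$ and has head 1, if there is one.
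4. Hand the heads of $S$ to the policy and return to step 2.

**Theorem 3.1.** *Under the basic rule, `SkipSample` simulates every permuted policy with*
$$\mathbb E N\le 2(J+1)\,\mathbb E T+2^{-J}\Phi .$$
*For $J=0$ it is deterministic, and $N\le 2T+n$ on every table.*

*Proof.* After level $j$, the list $S$ is the prefix of $\pi$ through the first arm of $H_j$ with head 1, or all of $\pi$ if there is none. At $j=0$ this is the correct feedback. There are $(J+1)T$ calls to `Fill`, so by (1) it remains to count successes.

A success found at level $J$ is either handed to the policy, which happens at most $T$ times, or is still a head when the policy stops. The final heads are Bernoulli($\mu_i$) and independent of $H_J$. Level $J$ thus finds at most $\mathbb ET+2^{-J}\Phi$ successes in expectation, and at most $T+n$ surely.

For $j<J$, condition on the table and the policy's coins. This fixes $T$, the lists and the heads at every play, and leaves the law of the sets $H_j$ unchanged. A success found at level $j$ belongs to an arm of $H_j\setminus H_{j+1}$ that precedes, in $\pi$, every arm of $H_{j+1}$ with head 1. Each arm of $H_j$ with head 1 lies in $H_{j+1}$ independently with probability $1/2$. The expected number of such successes is therefore at most 1 per level and play, or $J\,\mathbb ET$ in total. ∎

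Taking $J=0$ gives $2\,\mathbb ET+\Phi$. For a budget $T$ and a known bound $\Phi$ on the sum of the means, taking $J=\lceil\log_2(1+\Phi/T)\rceil$ gives $O(T\log(2+\Phi/T))$.

### 3.2 Index policies: using `SkipSample`

Gupta (2018) suggests that UCB algorithms fit linked bandits poorly, because their ranking of the arms keeps changing. Theorem 3.1 removes this obstacle.

An *index policy* for standard bandits pulls the arm with the largest index $U_i(t)$, which depends only on the $t$ rewards seen from that arm. Ties are broken by label, and the stopping rule is arbitrary. Examples include lil'UCB (Jamieson et al., 2014) and Gittins policies. Let $t_i$ and $X_i$ be the numbers of samples and successes of arm $i$ when the policy stops.

**Corollary 3.2.** *Under the basic rule, an ordered agent can reproduce the run of any index policy with*
$$\mathbb EN\le 2\,\mathbb E\Big[\max_i t_i+\sum_iX_i\Big]+\Phi .$$

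*Proof.* Following Weber (1992), give the entry $Y_{i,t}$ the priority $\min_{u<t}U_i(u)$, with the same tie-breaking.

The policy always pulls the arm whose next entry has the highest priority. Indeed, by induction, each arm's index equals the priority of its next entry, except possibly for the arm just pulled. If that arm is an exception, its priority has not changed and its index is larger still, so it remains highest in both senses. Hence the entries read by the policy form an initial segment $Q$ of the priority order.

Let a permuted agent list all arms by decreasing priority of their next entries. The arms with an unread entry in $Q$ come first. Each play therefore either reads a success in $Q$, or advances every such arm. After at most $\max_it_i+\sum_iX_i$ plays she has read $Q$, which she detects by replaying the policy on her data. Now apply Theorem 3.1 with $J=0$. ∎

Any agent that reads $Q$ under the basic rule needs at least $\max\{\max_it_i,\sum_iX_i\}$ plays. The corollary is within a factor of 4 of this, plus $\Phi$.

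### 3.3 Simulation under an arbitrary rule

For a randomized strategy $\sigma$ for one play, let $w_i(\sigma,\mu)$ be the probability that it samples arm $i$. Let $W(\mu)$ and $W^+(\mu)$ be the polytopes of these vectors for ordered and permuted strategies. Both are closed under decreasing coordinates, because a sample of arm $i$ can be replaced by a private coin of bias $\mu_i$. For $c\ge0$, define
$$\|c\|_\mu=\min\{t\ge0:c\in tW(\mu)\},\qquad \lambda(\mu)=\max_{w\in W^+(\mu)}\|w\|_\mu .$$
The function $\|\cdot\|_\mu$ is monotone and subadditive, and $\|c\|_\infty\le\|c\|_\mu\le\|c\|_1$. In particular $1\le\lambda(\mu)\le n$.

**Algorithm 2: `BatchSample`**, with $m=\lceil n^4/\epsilon^2\rceil$ and $D=\lceil n^3/\epsilon^2\rceil$.

1. Sample every arm $m+D$ times with single-arm plays. Set aside the first $m$ rewards of each, and let $\hat\mu$ be their averages.
2. Run the policy for $D$ plays, and halt if it stops. Let $c_i$ be the number of entries it took from queue $i$.
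3. If $c\neq0$, choose an ordered $\sigma$ with $w(\sigma,\hat\mu)=c/\|c\|_{\hat\mu}$ and play it $\lceil\|c\|_{\hat\mu}\rceil$ times.
4. Use single-arm plays until each queue $i$ has regained at least $c_i$ entries. Return to step 2.

**Theorem 3.3.** *For every link rule and $\epsilon\in(0,1)$, there is a simulator such that, for every $\mu$ and every permuted policy,*
$$\mathbb EN\le(1+\epsilon)\lambda(\mu)\,\mathbb ET+O(n^5/\epsilon^2).$$

*Proof.* Let $\gamma=n\|\hat\mu-\mu\|_1$. It is independent of the transcript, and $\mathbb E\gamma^2\le\epsilon^2$. Coupling the rewards of one play gives $\|w(\sigma,\mu)-w(\sigma,\hat\mu)\|_1\le\gamma$ for every $\sigma$. Hence $\|c\|_{\hat\mu}\le(1+\gamma)\|c\|_\mu$.

If step 3 uses $N'\le nD$ plays, step 4 uses at most $N'\gamma+n\sqrt{N'}$ in expectation, by bounding the bias and the standard deviation of each count. Given $c$ and $\gamma$, the two steps therefore cost at most
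$$(1+\gamma)^2(\|c\|_\mu+1)+\epsilon D .$$

Given the policy's past, each of its plays has an expected sample vector in $W^+(\mu)$. So $c$ is a sum of at most $D$ such vectors, plus a martingale whose expected $\ell_1$ norm is at most $n\sqrt D\le\epsilon D$. Conditionally on the batch being started, $\mathbb E\|c\|_\mu\le(\lambda(\mu)+\epsilon)D$, and the batch costs $(1+O(\epsilon))\lambda(\mu)D$ plays in expectation. At most $T/D+1$ batches are started. Adding step 1 and rescaling $\epsilon$ completes the proof. ∎

**Comparison with prophet inequalities:** For positive means, duality gives
$$\lambda(\mu)=\max_{v\ge0,\ v\neq0}\ \frac{\max_{w\in W^+(\mu)}\sum_i v_i\mu_iw_i}{\max_{w\in W(\mu)}\sum_i v_i\mu_iw_i}.$$
The denominator is the value of a gambler who sees, in order, prizes worth $v_i$ with probability $\mu_i$, and must keep a set in $\mathcal I$. The numerator is at most the value of a prophet who sees all the prizes. The prophet inequalities of Kleinberg and Weinberg (2012) thus give $\lambda(\mu)\le2$ for matroids, and $\lambda(\mu)=O(p)$ for intersections of $p$ matroids.

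No constant works for all rules. Let the arms be the non-root nodes of a $b$-ary tree of depth $d$, deepest first, all with mean $b^{-1/2}$. Require the successes to lie on one root-to-leaf path. As $b\to\infty$, a permuted play can collect $d-o(1)$ successes in expectation, while an ordered play collects at most $1+db^{-1/2}$.

## 4. Matroid rules: using `FairSweep`

`BatchSample` learns every mean accurately before it starts, which can cost far more than the problem being solved. For matroid rules we now reduce this to logarithmically many samples per arm.

Let $\mathcal I$ be a matroid with rank function $r$, closure $\mathrm{cl}$, and polytope $\mathcal P=\{x\ge0:x(S)\le r(S)\text{ for all }S\}$. Define the *load*
$$\chi=\max_{S\ne\emptyset}\mu(S)/r(S).$$
Under the basic rule, $\chi=\Phi$.

A *sweep* goes through the arms in order and decides whether to *offer* each one. It never offers an arm in the closure of the earlier successes. Under *rates* $x$, an offered arm $i$ succeeds independently with probability $x_i$.

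We need two subroutines. For $0<\epsilon\le1/20$ and $0<\delta<1$, put
$$k=\lceil\epsilon^{-3}\ln(1/\epsilon)\rceil,\qquad K=\Big\lceil\epsilon^{-2}\ln\frac{2n}{\epsilon\delta}\Big\rceil,\qquad m=(k+1)K .$$

**Lemma 4.1.** *There is a procedure `FairSweep` that maps $m$ binary vectors to a randomized sweep, with the following property. Suppose the entries are independent Bernoulli($x_i$) for an unknown $x\in\mathcal P$. Then, with probability at least $1-2\delta$, the resulting sweep offers every arm with probability at least $\frac12-7\epsilon$ under rates $x$.*

**Lemma 4.2.** *For every integer $t\ge4\ln(8n)$, an ordered agent who does not know $\mu$ can sample every arm at least $t$ times in $O(t(1+\chi))$ expected plays.*

The proofs are in the Appendix. For Lemma 4.1, we give each arm a weight and offer it when the weight exceeds a price computed from $k$ samples. The prices cannot overfit, because one observation barely changes the law of the whole sweep. We then raise the weights of refused arms until all arms are treated fairly.

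**Algorithm 3: `MatroidSample`**, with $\delta=\epsilon/(4n)$ and $K'=\lceil(1+\epsilon)^3K/(\frac12-7\epsilon)\rceil$.

1. Sample every arm at least $m+2K$ times using Lemma 4.2. Set aside the first $m$ rewards of each.
2. Run the policy for an *epoch* of $K$ plays, and halt if it stops. Serve any request to an empty queue by a single-arm *emergency* play. Let $c_i$ be the number of samples of arm $i$ that the policy took.
3. Set $q_i=c_i/((1+\epsilon)^2K)$. In a copy of the data set aside, multiply each reward of arm $i$ by a fresh Bernoulli($q_i$) coin. Pass the result to `FairSweep`.
4. Play the resulting sweep $K'$ times, sampling each offered arm $i$ with probability $q_i$. Return to step 2.

### 4.1 Play Complexity Analysis

**Theorem 4.3.** *For every matroid rule and $\epsilon\in(0,1)$, there is a simulator such that, for every $\mu$ and every permuted policy,*
$$\mathbb EN\le(2+\epsilon)\,\mathbb ET+O\big(\epsilon^{-6}(1+\chi)\log(2n)\big).$$

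*Proof.* We prove the bound with $2+O(\epsilon)$ for $\epsilon\le1/20$, and then rescale $\epsilon$. Step 1 costs $O(m(1+\chi))$ plays, which fits in the second term. Step 4 costs at most $K'T/K=(2+O(\epsilon))T$ plays in total. It remains to count emergency plays.

In a completed epoch, let $x_i=q_i\mu_i$. These are the rates at which step 4 runs its sweep. Call the epoch *good* if the sweep offers every arm with probability at least $\frac12-7\epsilon$, and *bad* otherwise.

We first show that bad epochs are rare. Condition on the transcript up to the start of an epoch, and fix a closed set $F$ of rank $d$. The number $X(F)$ of successes that the policy sees in $F$ during the epoch is at most $Kd$. Since $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$, the quantity
$$\exp\Big(\frac{\epsilon}{1+\epsilon}\sum_{i\in F}\mu_ic_i-\epsilon X(F)\Big)$$
is a supermartingale along the policy's samples. By Markov's inequality, $\mathbb P\{x(F)>d\}\le e^{-\epsilon^2Kd}$. There are at most $n^d$ closed sets of rank $d$, so
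$$\mathbb P\{x\notin\mathcal P\}\le\sum_{d\ge1}(ne^{-\epsilon^2K})^d\le\delta .$$

The data set aside are independent of the transcript. Given the transcript, `FairSweep` therefore receives independent Bernoulli($x_i$) entries. By Lemma 4.1, a started epoch is bad with probability at most $3\delta\le\epsilon/n$. The number $B$ of bad epochs satisfies
$$\mathbb EB\le(\epsilon/n)(\mathbb ET/K+1).$$

Now fix an arm $i$, and let $s_i$ be the number of its samples in step 4. Given the simulator's entire history before that step, $s_i$ is binomial. In a good epoch its mean is at least $(1+\epsilon)c_i$, so
$$\mathbb E e^{\epsilon(c_i-s_i)}\le\exp\big(\epsilon c_i-(1-e^{-\epsilon})(1+\epsilon)c_i\big)\le1 .$$
Let $M_i$ be the supremum of the partial sums of $c_i-s_i$ over good epochs. Ville's inequality gives $\mathbb P\{M_i\ge u\}\le e^{-\epsilon u}$. Hence $\mathbb E(M_i-K)^+\le\epsilon^{-1}e^{-\epsilon K}\le1/n$.

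Just after the last emergency play for arm $i$, its queue is empty. The queue started with at least $2K$ entries, and an epoch takes at most $K$. The number of emergency plays for this arm is thus at most $(M_i-K)^++KB$. Summing over the arms gives at most $1+\epsilon(\mathbb ET+K)$ in expectation. ∎

### 4.2 Comparison with permuted bandits

Under any matroid rule, consider a problem whose permuted complexity is much larger than $(1+\chi)\log(2n)$. Its ordered complexity is at most $2+o(1)$ times as large. Even a permuted agent needs $\max\{1,\chi\}$ expected plays to sample every arm once, so the start-up cost is comparable to that of $O_\epsilon(\log(2n))$ samples per arm. We show next that neither the constant 2 nor the linear dependence on $\chi$ can be improved.

## 5. Lower Bounds for Linked Bandits

Both lower bounds apply to every ordered agent that solves the given problem, whether or not it works by simulation.

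### 5.1 Long horizons

**Theorem 5.1.** *For every link rule and $\mu\in(0,1)^n$, there is a finite set $\mathcal A$ of other mean vectors with the following property. Consider testing $\mu$ against $\mathcal A$ with error probability at most $\delta$. As $\delta\to0$, the ratio of the optimal ordered to the optimal permuted expected number of plays under $\mu$ tends to $\lambda(\mu)$.*

*Proof.* Choose $w\in W^+(\mu)$ with $\|w\|_\mu=\lambda(\mu)$. For each $i$ with $w_i>0$, let $\mathcal A$ contain a vector $\mu^{(i)}$ that differs from $\mu$ only in coordinate $i$ and satisfies $w_i\,\mathrm{kl}(\mu_i,\mu^{(i)}_i)=1$. Here $\mathrm{kl}$ is the Bernoulli relative entropy.

Let $t_i$ be an agent's number of samples of arm $i$. By Lemma 1 of Kaufmann et al. (2016), correctness implies
$$\sum_j\mathbb E_\mu[t_j]\,\mathrm{kl}(\mu_j,\mu'_j)\ge\mathrm{kl}(1-\delta,\delta)\qquad\text{for all }\mu'\in\mathcal A .$$
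Hence $\mathbb E_\mu t_i\ge w_i\,\mathrm{kl}(1-\delta,\delta)$ for all $i$. For an ordered agent, the vector $(\mathbb E_\mu t_i)_i/\mathbb E_\mu N$ is a mixture of points of $W(\mu)$. Therefore
$$\mathbb E_\mu N\ge\lambda(\mu)\,\mathrm{kl}(1-\delta,\delta)=(\lambda(\mu)-o(1))\ln(1/\delta).$$

A permuted agent can repeat the play that realizes $w$ for $\lceil(1+\epsilon)\ln(2/\delta)\rceil$ rounds. She accepts $\mu$ if its likelihood ratio against every $\mu^{(i)}$ is at least $2/\delta$. Otherwise she runs a fresh test with error $\delta/2$, using $O(\log(1/\delta))$ single-arm plays. By Markov's inequality her error is at most $\delta$.

Under $\mu$, each log-likelihood ratio has i.i.d. increments of mean 1, so the fresh test is needed with probability $o(1)$. The permuted complexity is thus at most $(1+\epsilon+o(1))\ln(1/\delta)$ for every $\epsilon>0$. This bounds the ratio from below, and Theorem 3.3 bounds it from above. ∎

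For two arms under the basic rule, every $w\in W(\mu)$ satisfies $\mu_1w_1+w_2\le1$. The list $(2,1)$ has $w=(1-\mu_2,1)$. So $\lambda(\mu)\ge1+\mu_1(1-\mu_2)$, which can be arbitrarily close to 2.

### 5.2 Short horizons

A block of $s$ arms with means $1,\dots,1,0,\dots,0$ is identified by one reversed play, whereas an ordered agent must search it. Using $T$ separate blocks does not multiply this gap, since an ordered agent can scan them all from the right in $s+T$ plays. We therefore let each block determine which block matters next. We use the invertible update of a Feistel network, so that wrong guesses never merge with the true path.

**Theorem 5.2.** *For all integers $T\ge1$ and $s\ge16$, there is a problem on $n=Ts^2$ arms under the basic rule that $T$ permuted plays solve with certainty. Every ordered agent that solves it with probability at least $3/4$ has, on some instance,*
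$$\mathbb EN\ge\frac{T}{64}\ln\frac nT .$$

*Proof.* There are $T$ layers, placed in the order $T,T-1,\dots,1$. Layer $j$ has blocks $(j,b)$ for $b\in\mathbb Z_s$, each made of $s$ consecutive arms. The first $y_{j,b}\in\{1,\dots,s\}$ arms of the block have mean 1, and the others have mean 0. Define a path by
$$b_0=b_1=0,\qquad b_{j+1}=b_{j-1}+y_{j,b_j}\pmod s .$$
The problem is to output $(b_T,b_{T+1})$. A permuted agent follows the path with one reversed play per layer.

Draw the $y_{j,b}$ independently and uniformly. Given an ordered agent's history, they remain independent and uniform on intervals $I_{j,b}$. Call $\ln(s/|I_{j,b}|)$ the *information* on the block. A block is *open* if $|I_{j,b}|>\sqrt s$, and *closed* otherwise. Let $n_j$ be the number of closed blocks in layer $j$, with $n_0=0$.

*Information gained in one play.* Only the first selected arm of a block is informative. Its success probability $p$ is either 0 or at least $1/s$. If the play reaches the block, the expected information gain is the binary entropy of $p$, which is at most $\min\{\ln2,\ p\ln(es)\}$. A play has at most one success. Given the history, the expected gains $g_{j,b}$ therefore satisfy
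$$g_{j,b}\le\ln2,\qquad\sum_{j,b}g_{j,b}\le\ln(es).\tag{2}$$
Closing a block takes information at least $\frac12\ln s$. At the end of the run, this gives
$$\mathbb E\sum_jn_j\le3\,\mathbb EN.\tag{3}$$

*The path is hidden beyond its first open block.* Fix a history. Let $E_j$ be the event that one of $(1,b_1),\dots,(j,b_j)$ is open, with $E_0=\emptyset$. We claim that, for all $a$ and $b$,
$$\mathbb P\{E_j,\ (b_j,b_{j+1})=(a,b)\}\le\mathbb P\{E_j\}/\sqrt s.\tag{4}$$

Layer $j$ is independent of $E_{j-1}$, $E_j$, $b_{j-1}$ and $b_j$. For each value of this layer, the map $(b_{j-1},b_j)\mapsto(b_j,b_{j+1})$ is a bijection. By induction, $E_{j-1}$ contributes at most $\mathbb P\{E_{j-1}\}/\sqrt s$ to the left side. On $E_j\setminus E_{j-1}$, the variable $b_{j+1}$ is conditionally uniform on more than $\sqrt s$ values. This proves (4).

Now split according to whether $(j-1,b_{j-1})$ is open, and apply (4) to each closed value of $b_{j-1}$. We get
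$$\mathbb P\{E_{j-1},\ b_j=b\}\le(1+n_{j-1})/\sqrt s.\tag{5}$$

*Progress along the path.* In each play, count the information gained on the block $(j,b_j)$ if, at the start of the play, this block is open and $n_{j-1}\le s^{1/4}$. Let $G$ be the total counted over all layers and plays.

Given the history, the gain on a block of layer $j$ depends only on layers $j,\dots,T$, by our placement of the layers. It is therefore independent of $b_j$ and $E_{j-1}$. The expected amount counted in a play is thus the sum of $\mathbb P\{b_j=b\}\,g_{j,b}$ over the eligible blocks.

For open blocks $(j,b)$, the events $\{b_j=b\}\setminus E_{j-1}$ are disjoint, since each names the first open block on the path. By (2) and (5), the expected amount counted is at most
$$\ln2+2s^{-1/4}\ln(es)\le5,$$
where we used $s^{-1/4}\ln(es)\le2$. Hence $\mathbb EG\le5\,\mathbb EN$.

*Conclusion.* By (4) at the final history, the probability that the answer is correct and $E_T$ holds is at most $1/4$. So all blocks on the path are closed with probability at least $1/2$. In that case, each layer $j$ whose final $n_{j-1}$ is at most $s^{1/4}$ has contributed at least $\frac12\ln s$ to $G$. Using (3),
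$$\frac T2\le\frac{2\,\mathbb EG}{\ln s}+s^{-1/4}\,\mathbb E\sum_jn_j\le\frac{16\,\mathbb EN}{\ln s}.$$
Since $\ln s=\frac12\ln(n/T)$, the theorem follows. ∎

These instances have $\Phi\le n$, so the bound $O(T\log(2+\Phi/T))$ is tight. Taking $s$ to be a large constant also shows that any general bound $aT+f(\Phi)$, with $a$ constant and $f$ increasing, requires $f(\Phi)=\Omega_a(\Phi)$.

The problem can be phrased as fixed-budget best arm identification. Append one arm of mean 1 for each of the $s^2$ answers. Then multiply every mean, except that of the correct answer, by $1-\eta$. The correct answer is now the unique best arm, and the perturbation changes the law of $N$ plays by at most $N\eta$ in total variation. For small $\eta$, the logarithmic separation persists.

## 6. Related work

Linked bandits and `SuffixSample` are due to Gupta (2018). Permuted feedback is that of cascading bandits (Kveton et al., 2015). Identification in that model is studied by Zhong et al. (2020) at fixed confidence and by Balagopalan et al. (2026) at fixed budget. Theorem 3.1 transfers their algorithms to a fixed order. For detectors with dead time, Jorgensen and Johnson (2026) characterize the polytope of achievable sampling frequencies and asymptotically attain the best design for parametric estimation. Our polytopes play a similar role, but our upper bounds are non-asymptotic and cover every objective. Feeding a black-box policy from queues of stored rewards is an idea that Joulani et al. (2013) used for delayed feedback.

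A play under a link rule is a round of stochastic probing (Gupta and Nagarajan, 2013). A sweep is an online contention resolution scheme (Feldman et al., 2016) for a known order. With known rates, Lee and Singla (2018) obtain offer probability $1/2$ by duality from the balanced prices of Kleinberg and Weinberg (2012). Our proof of Lemma 4.1 follows that outline. The sample-based schemes of Fu et al. (2024) and Feldman et al. (2025) handle a stronger adversary, but reach only $1/4-\epsilon$, which is too small for Theorem 4.3. Dughmi et al. (2026) study sample-based schemes for uniform matroids. The single-sample prophet inequality of Abdi et al. (2026) attains $1/2$ against the optimum for given values, whereas our simulator must meet a separate demand for each arm.

The telescoping in Lemma A.2 is modeled on the analysis of private set cover by Gupta et al. (2010). Its use to prevent overfitting follows Bousquet and Elisseeff (2002).

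## 7. Discussion and Future work

Under the basic rule, we determined the worst-case price of order at every horizon up to a constant. Under every link rule, we determined its long-run value exactly. For matroids, we do not know whether the factor $\log(2n)$ in Theorem 4.3 is necessary, or whether $\epsilon$ can be removed.

Independence between the arms cannot be dropped. Suppose two arms have rewards $(1,1)$, $(0,1)$ and $(0,0)$ with probability $1/3$ each, and an alternative moves mass $\eta$ from $(1,1)$ to $(1,0)$. Under the basic rule, the list $(2,1)$ detects the change in $O(1/\eta)$ plays. An ordered play is affected only if it samples arm 2 alone, so $\Omega(1/\eta^2)$ plays are needed. It would be useful to know which forms of dependence, such as those in click models, keep the price bounded.

## A. Proofs of Lemmas 4.1 and 4.2

**Notation.** We use standard facts on matroid union and the polymatroid greedy algorithm (Schrijver, 2003). For $z\ge0$, let
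$$\bar r(z)=\min_F\big[r(F)+z([n]\setminus F)\big]=\max\{w([n]):w\in\mathcal P,\ w\le z\}.$$
All arguments of $\bar r$ below have coordinates in $k^{-1}\mathbb Z$. For these, $k\bar r(z)$ is the rank of the multiset $kz$ in the $k$-fold union of the matroid. Hence, for $u\ge0$, the increment $\bar r(z+u)-\bar r(z)$ lies in $[0,u([n])]$ and is nonincreasing in $z$.

For $A\in\mathcal I$, define
$$\Gamma(A,z)=\bar r(z+\mathbf 1_A)-|A|,\qquad \pi_i(A,z)=1-\bar r(z+\mathbf 1_A+\mathbf 1_i)+\bar r(z+\mathbf 1_A).$$
Thus $\Gamma(A,\cdot)$ is the function $\bar r$ of the matroid contracted by $A$. The quantity $\pi_i\in[0,1]$ is nondecreasing in $A$ and $z$, and:

- it equals 1 if $i\in\mathrm{cl}(A)$;
- it equals $\Gamma(A,z)-\Gamma(A\cup\{i\},z)$ if $i\notin\mathrm{cl}(A)$;
- it equals 0 if $i\notin\mathrm{cl}(A\cup\operatorname{supp}z)$.

Fix positive weights $v$ and a vector of counts $Z$. Put $\hat x=Z/k$ and $V_\tau=\{i:v_i\ge\tau\}$. Let $z_\tau$ be the restriction of $\hat x$ to $\{i:\tau\le v_i<\tau/\epsilon\}$. With integrals over $\tau>0$, define
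$$R_0(A)=\int\Gamma(A,\mathbf 1_{V_\tau})\,d\tau,\qquad p^0_i(A)=\int\pi_i(A,\mathbf 1_{V_\tau})\,d\tau,$$
$$R_1(A)=\int\Gamma(A,z_\tau)\,d\tau,\qquad p^1_i(A)=\int\pi_i(A,z_\tau)\,d\tau .$$
The integrand of $p_i^0$ is the indicator of $i\in\mathrm{cl}(A\cup V_\tau)$. Let $r_v(S)=\int r(S\cap V_\tau)\,d\tau$ be the largest weight of an independent subset of $S$, so that $R_0(\emptyset)=r_v([n])$.

For $\alpha>0$ and $\beta\ge0$, the potential $R=\alpha R_0+\beta R_1$ has *prices* $p_i=\alpha p_i^0+\beta p_i^1$. The price $p_i(A)$ is nondecreasing in $A$. It is infinite on $\mathrm{cl}(A)$, and equals $R(A)-R(A\cup\{i\})$ elsewhere. We use the convention $0\cdot\infty=0$.

**Lemma A.1.** *For every $A\in\mathcal I$:*

*(a)* $\sum_i\hat x_i(v_i-p_i(A))^+\ge R_1(A)-R(A)$.

*(b) If $p_i(A)>v_i$ for all $i\in L$, then $r_v(L)\le R(A)+R_0(\emptyset)-R_0(A)$.*

*Proof.* If $B$ is independent in the contraction by $A$, monotonicity and telescoping give
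$$\sum_{i\in B}p_i(A)\le R(A)-R(A\cup B)\le R(A).$$
By convexity, $\sum_iw_ip_i(A)\le R(A)$ for every $w$ in the polytope of the contraction. The greedy algorithm finds such a $w\le\hat x$ with
$$\langle v,w\rangle=\int\Gamma(A,\hat x\mathbf 1_{V_\tau})\,d\tau\ge R_1(A).$$
The left side of (a) is at least $\sum_iw_i(v_i-p_i(A))$, which proves (a).

For (b), let $B\subseteq L$ have maximum weight among the sets independent in the contraction. Then $v(B)\le\sum_{i\in B}p_i(A)\le R(A)$. By submodularity,
$$r(L\cap V_\tau)-\big[r(A\cup(L\cap V_\tau))-|A|\big]\le r(V_\tau)-\big[r(A\cup V_\tau)-|A|\big].$$
Integrating gives $r_v(L)-v(B)\le R_0(\emptyset)-R_0(A)$. ∎

**Proof of Lemma 4.2.** Run stages with $q=1,\frac12,\frac14,\dots$ until every arm has $t$ samples. A stage starts with unit weights and lasts $N'=4t/q$ plays. In each play, use $R=R_0/8$, offer arm $i$ if its current price is at most $v_i$, and sample each offered arm with probability $q$. After the play, double the weights on the set $L$ of arms not offered.

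Let $A$ be the set of successes in a play. Telescoping their prices gives $R_0(\emptyset)-R_0(A)\le8v(A)$. Since $\mu\in\chi\mathcal P$, we have $\mathbb Ev(A)\le q\chi\,r_v([n])$. If $q\chi\le1/64$, Lemma A.1(b) yields
$$\mathbb Er_v(L)\le r_v([n])/8+8\,\mathbb Ev(A)\le r_v([n])/4 .$$
So $r_v([n])$ grows by a factor of at most $5/4$ per play in expectation. It is also at least $\max_iv_i$. The probability that some arm is refused $N'/2$ times is therefore at most $n(5/4)^{N'}2^{-N'/2}\le ne^{-t/4}$.

By the Chernoff bound, $N'/2$ offers yield fewer than $t$ samples with probability at most $e^{-t/4}$. A stage with $q\chi\le1/64$ thus fails with probability at most $2ne^{-t/4}\le1/4$. The stage lengths double, so the expected total is $O(t(1+\chi))$. ∎

For the rest of the appendix, let $R=(\epsilon R_0+R_1)/2$. The *priced sweep* for $(v,Z)$ offers arm $i$, after the successes $A$, with probability
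$$o_i(A)=\mathbf 1\Big\{\frac\epsilon2p_i^0(A)\le v_i\Big\}\exp\Big(-\frac{(p_i(A)-v_i)^+}{\epsilon v_i}\Big).$$
It never offers an arm in $\mathrm{cl}(A)$, and always offers an arm with $p_i(A)\le v_i$. From now on $A$ denotes the final set of successes, and $A_{<i}=A\cap[i-1]$.

**Lemma A.2.** *Under any rates $x$, adding 1 to a coordinate of $Z$ changes the law of $A$ by at most $\epsilon$ in total variation.*

*Proof.* Let the coordinate be $l$, and mark the new quantities with primes. Fix an outcome $A$ whose original probability
$$\prod_{i\in A}x_io_i(A_{<i})\prod_{i\notin A}\big(1-x_io_i(A_{<i})\big)$$
is positive. Prices only rise, so the second product does not fall. The first is multiplied by at least $e^{-\Delta}$, where
$$\Delta=\sum_{i\in A}\frac{p_i'(A_{<i})-p_i(A_{<i})}{\epsilon v_i}.$$

Only the levels $\epsilon v_l<\tau\le v_l$ change. At such a level, let $f_\tau(B)=\bar r(z'_\tau+\mathbf 1_B)-\bar r(z_\tau+\mathbf 1_B)\in[0,1/k]$. The increase of $\pi_i(A_{<i},z_\tau)$ is
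$$d_{i,\tau}=f_\tau(A_{<i})-f_\tau(A_{<i}\cup\{i\})\ge0 .$$
These terms telescope, so $\sum_{i\in A}d_{i,\tau}\le1/k$.

If $d_{i,\tau}>0$, then $i\in\mathrm{cl}(A_{<i}\cup V_\tau)$, so $p_i^0(A_{<i})\ge\tau$. Since $i$ was offered, $v_i\ge\epsilon\tau/2$. Therefore
$$\Delta\le\frac12\int_{\epsilon v_l}^{v_l}\frac{2\,d\tau}{\epsilon^2k\tau}=\frac{\ln(1/\epsilon)}{\epsilon^2k}\le\epsilon .$$
Every outcome keeps at least a fraction $e^{-\epsilon}$ of its probability, which proves the lemma. ∎

We will use size-biasing twice. Suppose the $Z_i$ are independent, each a sum of $k$ i.i.d. Bernoulli trials. Let $Z^{(i)}$ be obtained by forcing the first trial of arm $i$ to be 1. Then $Z^{(i)}\in\{Z,Z+\mathbf 1_i\}$, and for every function $g$,
$$\mathbb E[Z_i\,g(Z)]=\mathbb E[Z_i]\;\mathbb E\,g(Z^{(i)}).\tag{6}$$

**Lemma A.3.** *If $x\in\mathcal P$ and the $Z_i\sim\mathrm{Bin}(k,x_i)$ are independent, then $\mathbb E\,\bar r(Z/k)\ge(1-2\epsilon)\,x([n])$.*

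*Proof.* By monotonicity, we may instead take $Z_i\sim\mathrm{Bin}(k,(1-\epsilon)x_i)$. For an integer $j\ge0$, let $F_j(Z)$ be the largest maximizer of the supermodular function $Z(F)-jr(F)$. It is a closed set.

We claim that $i\in F_j(Z^{(i)})$ implies $i\in F_{j-1}(Z)$, for $j\ge1$. Call these two sets $S$ and $F$, and suppose $i\in S\setminus F$. Then $d=r(S\cup F)-r(F)\ge1$. The optimality of $S$ and submodularity give
$$Z^{(i)}(S\setminus F)\ge j\big(r(S)-r(S\cap F)\big)\ge jd .$$
Hence $Z(S\setminus F)\ge jd-1\ge(j-1)d$. So $S\cup F$ is also a maximizer for $Z$ and $j-1$, contradicting the choice of $F$.

Let $a_j=\mathbb E\,x(F_j(Z))$. We have $j\,x(F_j)\le j\,r(F_j)\le Z(F_j)$. By (6) and the claim,
$$ja_j\le\mathbb E\,Z(F_j(Z))\le k(1-\epsilon)a_{j-1}.$$
Thus $a_j\le(1-\epsilon/2)a_{j-1}$ whenever $j\ge(1-\epsilon/2)k$. Applying this to the $\lfloor\epsilon k/2\rfloor$ such values of $j$ below $k$ gives
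$$a_{k-1}\le e^{\epsilon/2-\epsilon^2k/4}\,x([n])\le\epsilon\,x([n]).$$
Finally, $k\bar r(Z/k)\ge Z([n])-Z(F_k(Z))$, whose expectation is at least $k(1-\epsilon)x([n])-ka_{k-1}$. ∎

**Lemma A.4.** *Let $x$ and $Z$ be as in Lemma A.3, and put $\Psi(v)=\langle x,v\rangle+\epsilon r_v([n])$. Run the priced sweep under rates $x$, and let $L$ be the set of arms not offered. Then*
$$\mathbb E\Big[\sum_{i\in L}x_iv_i+\epsilon r_v(L)\Big]\le\Big(\frac12+4\epsilon\Big)\Psi(v).$$

*Proof.* Let $u_i=(v_i-p_i(A))^+$. Condition on $Z$ and the sweep before arm $i$, and write $p=p_i(A_{<i})$. The definition of $o_i$ gives
$$\mathbb E\big[v_i\mathbf 1\{i\in L\}+p\,\mathbf 1\{i\notin L\}\big]\le\min\{v_i,p\}+\epsilon v_i .$$
Moreover $\min\{v_i,p\}\le v_i-u_i$, since prices rise during the sweep. Multiply by $x_i$ and sum over $i$. The prices of the successes telescope, so
$$\mathbb E\sum_{i\in L}x_iv_i+\mathbb E[R(\emptyset)-R(A)]\le(1+\epsilon)\langle x,v\rangle-\sum_ix_i\mathbb Eu_i.\tag{7}$$

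Adding 1 to $Z_i$ does not increase $u_i$ for any fixed $A$. By Lemma A.2, it increases $\mathbb E[u_i\mid Z]$ by at most $\epsilon v_i$. So (6) gives $\mathbb E[\hat x_iu_i]\le x_i(\mathbb Eu_i+\epsilon v_i)$, and Lemma A.1(a) yields
$$\sum_ix_i\mathbb Eu_i\ge\mathbb E[R_1(A)-R(A)]-\epsilon\langle x,v\rangle .$$
Substituting in (7), and using $2R-R_1=\epsilon R_0$, we get
$$\mathbb E\sum_{i\in L}x_iv_i\le(1+2\epsilon)\langle x,v\rangle-\mathbb ER(\emptyset)+\epsilon\,\mathbb ER_0(A).$$

Every $i\in L$ has $p_i(A)>v_i$. Adding $\epsilon$ times Lemma A.1(b), and using $R(A)\le R(\emptyset)$, bounds the left side of the lemma by
$$(1+2\epsilon)\Psi(v)-(1-\epsilon)\,\mathbb ER(\emptyset).$$
Lemma A.3, applied at each level $\tau$, gives $\mathbb ER_1(\emptyset)\ge(1-2\epsilon)(1-\epsilon)\langle x,v\rangle$. Hence $\mathbb ER(\emptyset)\ge\frac12(1-3\epsilon)\Psi(v)$, and the result follows. ∎

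**Proof of Lemma 4.1.** `FairSweep` starts with unit weights and performs $K$ rounds. In each round, it sums $k$ unused input vectors to form $Z$, and rehearses the priced sweep for $(v,Z)$ with one more unused vector as the rewards. It then multiplies the weights of the refused arms by $1+\epsilon$. The output sweep picks one of the $K$ priced sweeps uniformly at random each time it is played.

An update raises $\Psi$ by at most $\epsilon\big[\sum_{i\in L}x_iv_i+\epsilon r_v(L)\big]$. Initially $\Psi\le2n$. By Lemma A.4 and Markov's inequality, the final weights satisfy
$$\Psi(v)\le\frac{2n}{\delta}\exp\Big(\epsilon\big(\tfrac12+4\epsilon\big)K\Big)$$
with probability at least $1-\delta$.

If arm $i$ was refused $\ell_i$ times, then $\Psi(v)\ge\epsilon(1+\epsilon)^{\ell_i}$. On the event above, the choice of $K$ and the inequality $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon/2)$ give, for every $i$,
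$$\ell_i\le(1+\epsilon/2)\big(\tfrac12+5\epsilon\big)K\le\big(\tfrac12+6\epsilon\big)K .$$

The output sweep refuses arm $i$ with probability equal to the average of its $K$ conditional refusal probabilities in the rehearsals. By the Azuma–Hoeffding inequality, this average exceeds $\ell_i/K+\epsilon$ with probability at most $e^{-2\epsilon^2K}\le\delta/n$. A union bound over the arms completes the proof. ∎
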